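\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,mdframed}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Af}{\mathbb{A}_{\mathrm f}}
\newcommand{\fin}{\mathrm f}
\newcommand{\Zh}{\widehat{\mathbb{Z}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

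\title{Universal Approximation over the Full Adele Ring:\\ A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real and $p$-adic coordinates can be combined in one neural network. For finitely many primes, Guigon, Dixon, Randon-Furling and Sander proved that mixtures of experts routed by ball indicators are universal. In this paper we determine what adelic networks can approximate in general. For any set of primes, including all of them, we compute the closure of every class of continuous networks that is stable under sums, affine changes of the input and linear changes of the output. The only obstructions are mixed finite differences: a target can be approximated if and only if it is annihilated by each such difference that annihilates the class. This gives a necessary and sufficient condition on the activation for a one-hidden-layer perceptron over the adeles to be universal. The routed theorem follows from the case of an adelic ReLU, and a $\Q_p$-valued activation on $\Q_p$ is universal exactly when it is not a polynomial. We then show that the adelic ReLU remains universal when every weight is a rational number shared by all places, even though $\Q$ is discrete in the adeles. We also find the exact width that routed character networks need for Lipschitz targets.
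\end{abstract}

\section{Introduction}

A real coordinate records a size. A $p$-adic coordinate records a residue modulo every power of $p$, and is therefore suited to congruences and hierarchies. Data with both kinds of structure call for networks that compute in $\R$ and in several fields $\Q_p$ at once. \citet{guigon} proved a universal approximation theorem for such networks. They fix finitely many primes, cut the $p$-adic domain into small balls, and attach a separate universal expert to each ball. This provides a sufficient construction. It leaves open which other layers work, whether routing is needed, and what happens on the adele ring itself, which involves infinitely many primes.

\paragraph{Which adelic networks are universal?}
Over $\R$ the answer for perceptrons is known: a continuous activation is universal if and only if it is not a polynomial \citep{leshno}. The adeles form a ring, so the formula $\sum_j\sigma(\langle a_j,x\rangle+b_j)\,w_j$ makes sense over them. The real criterion, however, becomes false. On $\R\times\Q_2\times\Q_3$, suppose that the real component of $\sigma$ is
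\[
 \max(t_\infty,0)\,\big(\ind_{\Z_2}(t_2)+\ind_{\Z_3}(t_3)\big).
\]
This function is not a polynomial and depends on every coordinate, yet no sum of neurons can make the primes $2$ and $3$ interact. The real proof does not transfer either. It smooths the activation by convolution, and $\Z_p$ carries no non-zero translation-invariant $\Q_p$-valued measure. We therefore treat the place of the output and the other primes by two different arguments.

\paragraph{Contributions.}
Let $P$ be any set of primes, finite or infinite, and let $\A$ be the restricted product of $\R$ and the $\Q_p$, $p\in P$.
\begin{itemize}
\item \textbf{The closure of every adelic architecture (Theorem~\ref{thm:main}).} To a class of networks we attach a \emph{profile}, the list of mixed finite differences that do not annihilate it.
 \begin{enumerate}
 \item A continuous map can be approximated if and only if its profile is contained in that of the class.
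 \item A perceptron is universal if and only if no mixed difference annihilates its activation. The condition does not depend on the dimensions.
 \end{enumerate}
 The theorem of \citet{guigon} follows from the case of one activation (Remark~\ref{rem:gated}). We also identify the approximable maps on an arbitrary compact domain (Corollary~\ref{cor:compact}).
\item \textbf{Explicit layers and their width (Sections~\ref{sec:relu} and~\ref{sec:analysis}).} A single adelic ReLU is universal. For finite $P$, any non-constant continuous function can replace the ball indicator. For Lipschitz $p$-adic targets we compute the width of the routed layer exactly.
\item \textbf{Two restrictions on the weights (Sections~\ref{sec:rational} and~\ref{sec:integral}).} On the full adele ring, rational weights suffice for the adelic ReLU and for a class of sigmoidal activations, but not for every universal activation. With weights in $\Z_p$, we characterise all universal activations, which extends the theorem of \citet{mihara}.
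\end{itemize}
Appendix~\ref{app:example} spells out the main theorem on $\R\times\Q_p$ and may help on a first reading.

\section{Background}

\paragraph{$p$-adic functions.}
We normalise $|p|_p=1/p$ and use the max norm on $\Q_p^d$. Balls are compact and open. Let $\partial_l$ be the forward difference with step $1$ in the $l$-th variable. By the theorem of \citet{mahler}, applied in each variable, every $g\in\cC(\Z_p^d,\Q_p)$ has a uniformly convergent expansion
\[
 g(z)=\sum_{\nu\in\N^d}g_\nu\prod_{l=1}^d\binom{z_l}{\nu_l},\qquad
 g_\nu=\partial_1^{\nu_1}\cdots\partial_d^{\nu_d}g(0)\to0,\qquad \sup|g|_p=\max_\nu|g_\nu|_p .
\]
After rescaling, polynomials thus approximate every continuous $\Q_p$-valued function on compact subsets of $\Q_p^d$, as they do over $\R$.

\paragraph{Adeles.}
Write $\A=\R\times\Af$, where $\Af$ consists of the families $(t_p)_{p\in P}$ with $t_p\in\Z_p$ for all but finitely many $p$. The subring $\Zh=\prod_{p\in P}\Z_p$ is compact and open in $\Af$. Embed $\Q$ diagonally. The strong approximation theorem \citep[\S15]{cassels} says that $\Q$ is dense in $\Af$, and that it is dense in $\A$ if $P$ omits at least one prime. If $P$ contains all primes, then $\Q\cap\Zh=\Z$ and $\Q$ is discrete in $\A$.

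\paragraph{Universal approximation over $\R$.}
\citet{cybenko} treated sigmoidal activations. We use the following characterisation.

\begin{theorem}[\citealp{leshno}]\label{thm:leshno}
If $\tau\in\cC(\R,\R)$ is not a polynomial, the functions $s\mapsto\tau(as+b)$, $a,b\in\R$, span a dense subspace of $\cC(\R,\R)$ for uniform convergence on compact sets.
\end{theorem}

\citet{pinkus} studied the subspaces of $\cC(\R^d)$ that are invariant under translations and dilations, and \citet{voigtlaender} characterised the universal activations over $\mathbb C$. These are the archimedean precedents of our main theorem.

\paragraph{Universal approximation with $p$-adic coordinates.}
After the early model of \citet{albeverio}, universality has been proved for particular activations. \citet{mihara} uses an injective continuous character $\chi\colon\Z_p\to\Q_p^\times$, with inner weights and biases in $\Z_p$. \citet{kisspal} find the minimal width of deep networks with activation $s\,\ind_{\Z_p}(s)$. The closest result to ours is the following, in which $\Q_\infty=\R$.

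\begin{theorem}[\citealp{guigon}]\label{thm:gated}
Let $P$ be finite and $K=K_\R\times\prod_{p\in P}\Z_p^{d_p}$, with $K_\R\subset\R^{d_\infty}$ compact and connected. Let $v\in P\cup\{\infty\}$, and let $\cF_v$ be a dense family of continuous maps from the $v$-th factor of $K$ to $\Q_v^{n_v}$. Then the maps
\begin{equation}\label{eq:gated}
 x\longmapsto\sum_U\ind_U\big((x_q)_{q\in P\setminus\{v\}}\big)\,f_U(x_v),\qquad f_U\in\cF_v,
\end{equation}
where $U$ runs over a finite partition of $\prod_{q\in P\setminus\{v\}}\Z_q^{d_q}$ into products of balls, are dense in $\cC(K,\Q_v^{n_v})$.
\end{theorem}

\section{Notations}\label{sec:notations}

We let $\N$ contain $0$. A \emph{place} is an element $v$ of $P\cup\{\infty\}$, while $p$ and $q$ denote primes. Appendix~\ref{app:index} lists the main symbols.

\paragraph{Spaces.}
Fix integers $d_v,n_v\ge1$, and let
\[
 \cX=\R^{d_\infty}\times{\prod_{p\in P}}'\Q_p^{d_p},\qquad
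 \cY=\R^{n_\infty}\times{\prod_{p\in P}}'\Q_p^{n_p},
\]
the products being restricted with respect to $\Z_p^{d_p}$ and $\Z_p^{n_p}$. Both are $\A$-modules, and we view $\Q_v^{d_v}$ as the submodule of $\cX$ supported at $v$. A point is written $x=(x_v)_v=(x_\infty,x_\fin)$, and we set $\langle a,x\rangle=(a_v\cdot x_v)_v\in\A$. For a set $S$ of places, $e_S\in\A$ has component $1$ on $S$ and $0$ elsewhere, and $e_v=e_{\{v\}}$. A \emph{linear map} is a family of matrices $(L_v)_v$ over the fields $\Q_v$, integral at all but finitely many primes. An \emph{affine map} is a linear map followed by a translation.

\paragraph{Convergence.}
A basis of neighbourhoods of $0$ in $\cY$ is given by
\begin{equation}\label{eq:nbhd}
 O_{S,\varepsilon}=\{y:\ \|y_v\|\le\varepsilon\text{ for }v\in S,\quad y_p\in\Z_p^{n_p}\text{ for }p\notin S\},
\end{equation}
where $S$ is a finite set of places containing $\infty$ and $0<\varepsilon\le1$. All function spaces carry the topology of uniform convergence on compact sets. Thus $F$ is in the closure of $\cN$ if, for every compact $K$ and all $S,\varepsilon$, some $G\in\cN$ satisfies $(F-G)(K)\subset O_{S,\varepsilon}$. For finite $P$ this is the notion of approximation in Theorem~\ref{thm:gated}.

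Two facts will be used repeatedly. A compact set has integral components outside a finite set of primes. A continuous $\Q_p$-valued function on $\cX$ does not depend on $x_\infty$, because $\R^{d_\infty}$ is connected \citep[see][]{guigon}.

\paragraph{Architectures.}

\begin{definition}
An \emph{architecture} is a non-empty set $\cN\subset\cC(\cX,\cY)$ that is stable under sums and under $G\mapsto L\circ G\circ\alpha$, for every linear $L\colon\cY\to\cY$ and every affine $\alpha\colon\cX\to\cX$.
\end{definition}

The main example is the class of \emph{perceptrons} with a continuous activation $\sigma\colon\A\to\A$,
\begin{equation}\label{eq:perceptron}
 \cN_\sigma=\Big\{x\mapsto\sum_{j=1}^J\sigma(\langle a_j,x\rangle+b_j)\,w_j\ :\ J\in\N,\ a_j\in\cX,\ b_j\in\A,\ w_j\in\cY\Big\}.
\end{equation}
Networks of any fixed depth and unrestricted width, with an affine first layer and a linear last layer, form another example. We call $\sigma$ \emph{universal} if $\cN_\sigma$ is dense.

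\paragraph{Profiles.}
Put $\Delta_hF(x)=F(x+h)-F(x)$. Let $\Omega$ be the set of triples $(v,m,T)$ in which $v$ is a place, $m\in\N$, and $T$ is a finite subset of $P\setminus\{v\}$. For $h\in\cX$, the associated \emph{mixed difference} is
\[
 D_h^{v,m,T}=\Delta_{e_vh}^{\,m}\prod_{q\in T}\Delta_{e_qh}.
\]
It has order $m$ at $v$ and order one at each prime of $T$.

\begin{definition}
The \emph{profile} of $F\in\cC(\cX,\cY)$ is
\[
 \Lambda(F)=\big\{(v,m,T)\in\Omega:\ D_h^{v,m,T}F_v\not\equiv0\text{ for some }h\in\cX\big\}.
\]
The profile of a set of maps is the union of their profiles. For a $\Q_v$-valued function we use the same definition, keeping only the triples that start with $v$.
\end{definition}

Every profile is a \emph{lower set}: if it contains $(v,m,T)$, it contains $(v,m',T')$ for all $m'\le m$ and $T'\subset T$. Taking all dimensions equal to $1$ defines $\Lambda(\sigma)$.

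\section{Universal approximation theorem}

We begin with the statement and then build up its proof.

\begin{mdframed}
\begin{theorem}[Adelic universal approximation]\label{thm:main}
Let $P$ be any set of primes and let $\cN\subset\cC(\cX,\cY)$ be an architecture.
\begin{enumerate}
\item The closure of $\cN$ is
\[
 \overline{\cN}=\{F\in\cC(\cX,\cY):\ \Lambda(F)\subset\Lambda(\cN)\}.
\]
\item The map $\cN\mapsto\Lambda(\cN)$ is a bijection from closed architectures to lower sets of $\Omega$. An architecture is dense if and only if its profile is $\Omega$.
\item For every $\sigma\in\cC(\A,\A)$ we have $\Lambda(\cN_\sigma)=\Lambda(\sigma)$. Hence $\sigma$ is universal if and only if, for every $(v,m,T)\in\Omega$, there is $h\in\A$ with
\[
 \Delta_{e_vh}^{\,m}\prod_{q\in T}\Delta_{e_qh}\,\sigma_v\not\equiv0 .
\]
\end{enumerate}
\end{theorem}
\end{mdframed}

Fix a place $v$ and write $k=\Q_v$. We call a subspace of $\cC(\cX,k)$ or $\cC(\A,k)$ \emph{invariant} if it is closed, $k$-linear, and stable under precomposition with affine self-maps. The plan is to show that one non-zero mixed difference forces an invariant subspace to contain certain products of polynomials and ball indicators. We then expand the target in these products.

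Three classical facts are needed. They are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Fr\'echet's criterion]\label{lem:frechet}
A function $\psi\in\cC(k^d,k)$ satisfies $\Delta_\eta^m\psi=0$ for all $\eta\in k^d$ if and only if it is a polynomial of degree $<m$. For $m=0$ this means $\psi=0$.
\end{lemma}

\begin{lemma}[Balls from ridge functions]\label{lem:ridge}
For a prime $q$ and $r\ge1$, let $c_r=q^r\ind_{q^r\Z_q}-q^{r-1}\ind_{q^{r-1}\Z_q}$ be the Ramanujan sum of modulus $q^r$. For $z\in\Z_q^d$,
\begin{equation}\label{eq:ridge}
 \sum_{a\in\{0,\dots,q^r-1\}^d}c_r(a\cdot z)=q^{rd}(q^r-q^{r-1})\,\ind_{q^r\Z_q^d}(z).
\end{equation}
Hence, on a compact subset of $\Q_q^d$, the indicator of any ball is a rational linear combination of functions $\ind_{\Z_q}(a\cdot z+b)$.
\end{lemma}

\begin{lemma}[Translation-stable subspaces]\label{lem:dichotomy}
A linear subspace of $\cC(\Z_p,\Q_p)$ that is stable under $g\mapsto g(\cdot+1)$ is finite-dimensional or dense.
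\end{lemma}

\begin{proposition}[The place of the output]\label{prop:own}
Let $\tau\in\cC(k,k)$, and let $W$ be the span of the functions $s\mapsto\tau(as+b)$, $a,b\in k$.
\begin{enumerate}
\item If $\tau$ is not a polynomial, then $W$ is dense in $\cC(k,k)$.
\item If $\Delta_1^m\tau(0)\ne0$, then $\overline W$ contains every polynomial of degree at most $m$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $k=\R$ this is Theorem~\ref{thm:leshno}. Let $k=\Q_p$ and suppose that $W$ is not dense. Let $W_n$ be the space of restrictions of its elements to $p^{-n}\Z_p$, for $n\in\N$. Dilations preserve $W$ and identify the spaces $W_n$ with each other. So $W_0$ is not dense in $\cC(\Z_p,\Q_p)$, and by Lemma~\ref{lem:dichotomy} all the $W_n$ have the same finite dimension $N$. The surjections $W_n\to W_0$ are then injective. It follows that $W\to W_0$ is injective. Thus $\dim W=N$, and the supremum over $\Z_p$ is a norm on $W$.

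Consider the operators $\theta_\eta g=g(\cdot+\eta)$ and $\delta_\eta g=g(\eta\,\cdot)$ on $W$. For $\eta\neq0$, the operator $\delta_\eta$ is invertible and $\theta_1\delta_\eta=\delta_\eta\theta_\eta$. All the $\theta_\eta$ with $\eta\ne0$ therefore have the same characteristic polynomial. By uniform continuity, $\theta_\eta$ tends to the identity as $\eta\to0$, so this polynomial is $(X-1)^N$. The Cayley--Hamilton theorem gives $\Delta_\eta^N\tau=0$ for every $\eta$. By Lemma~\ref{lem:frechet}, $\tau$ is a polynomial.

(ii) By (i) we may assume that $\tau$ is a polynomial. Its degree is at least $m$. The iterated differences $\Delta_1^j\tau$ lie in $W$ and have every smaller degree, so together with $\tau$ they span a space containing the required polynomials.
\end{proof}

The next statement says that a single difference at another prime can be multiplied by an arbitrary function of that coordinate.

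\begin{proposition}[The other primes]\label{prop:other}
Let $E\subset\cC(\A,k)$ be invariant and $q\in P\setminus\{v\}$. Write $t\in\A$ as $(s,u)$, where $s=t_q$ and $u$ collects the other components. For all $f\in E$ and $g\in\cC(\Q_q,k)$, the function
\[
 (s,u)\longmapsto g(s)\big(f(1,u)-f(0,u)\big)
\]
belongs to $E$.
\end{proposition}

\begin{proof}
Affine maps of $\A$ may act on $s$ alone, so $E$ is stable under all substitutions $s\mapsto as+b$ with $a,b\in\Q_q$.

\emph{Step 1: averaging.} The average of $q^r$ elements of $k$ is no larger in absolute value than the largest of them. For $k=\Q_p$ this holds because $|q|_p=1$. For $n,r\in\N$ put
\[
 R_{n,r}f(s,u)=q^{-r}\sum_{j=0}^{q^r-1}f(s+q^nj,u).
\]
Fix a compact set $K$, and let $\omega(n)$ be the supremum of $|f(s+\eta,u)-f(s,u)|_v$ over $\eta\in q^n\Z_q$ and $(s,u)\in K+e_q\Z_q$. Then $\omega(n)\to0$. For $r'\ge r$, grouping the indices by their residue modulo $q^r$ gives $|R_{n,r'}f-R_{n,r}f|_v\le\omega(n+r)$ on $K$. Therefore $M_nf=\lim_rR_{n,r}f$ exists and lies in $E$. Taking $r=0$ shows that $M_nf\to f$ as $n\to\infty$.

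We have
\[
 R_{n,r}f(s+q^n,u)-R_{n,r}f(s,u)=q^{-r}\big(f(s+q^{n+r},u)-f(s,u)\big)\longrightarrow0\qquad(r\to\infty).
\]
So $M_nf$ is periodic in $s$ under $q^n\Z$ and, by continuity, under $q^n\Z_q$. For $n\ge1$, grouping the indices modulo $q$ gives $M_{n-1}f(s,u)=q^{-1}\sum_{j=0}^{q-1}M_nf(s+jq^{n-1},u)$. Hence $f_n=M_nf-M_{n-1}f\in E$ is $q^n\Z_q$-periodic in $s$ and satisfies
\begin{equation}\label{eq:meanzero}
 \sum_{j=0}^{q-1}f_n(s+jq^{n-1},u)=0.
\end{equation}
Since $M_0f(1,u)=M_0f(0,u)$, we obtain the locally uniformly convergent series
\[
 f(1,u)-f(0,u)=\sum_{n\ge1}\big(f_n(1,u)-f_n(0,u)\big).
\]
It suffices to fix $n\geq1$ and $b\in\{0,1\}$, put $\phi(u)=f_n(b,u)$, and prove that $g(s)\phi(u)$ lies in $E$.

\emph{Step 2: summing over units.} The function $\phi(u)$ lies in $E$, by the substitution $s\mapsto b$. For $r\ge1$, so does
\[
 \Phi_r(s,u)=\sum_{0<a<q^r,\ q\nmid a}f_n(b+q^{n-r}as,\,u).
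\]
Restrict $s$ to $\Z_q$. Then $\Phi_r$ depends on $s$ only modulo $q^r$. It is unchanged when $s$ is multiplied by a unit, since this permutes the residues $a$. By \eqref{eq:meanzero} it also satisfies $\sum_{j=0}^{q-1}\Phi_r(s+jq^{r-1},u)=0$. These properties determine it:
\begin{itemize}
\item If $s\notin q^{r-1}\Z_q$, the $q$ points $s+jq^{r-1}$ have the same absolute value. The $q$ terms of the sum are equal, so $\Phi_r(s,u)=0$.
\item If $s\in q^r\Z_q$, the definition gives $\Phi_r(s,u)=(q^r-q^{r-1})\phi(u)$.
\item If $s\in q^{r-1}\Z_q^\times$, the vanishing sum at $0$ gives $\Phi_r(s,u)=-q^{r-1}\phi(u)$.
\end{itemize}
Thus $\Phi_r(s,u)=c_r(s)\phi(u)$, and by telescoping
\[
 \phi(u)+\Phi_1(s,u)+\dots+\Phi_r(s,u)=q^r\,\ind_{q^r\Z_q}(s)\,\phi(u)\qquad(s\in\Z_q).
\]

\emph{Step 3: conclusion.} Translating by integers, we see that for every locally constant $g_0\colon\Z_q\to k$, some element of $E$ equals $g_0(s)\phi(u)$ whenever $s\in\Z_q$. Given a compact set $K$, choose $N$ such that $q^Ns\in\Z_q$ on $K$. Approximate $g(q^{-N}\cdot)$ uniformly on $\Z_q$ by such a $g_0$, and substitute $s\mapsto q^Ns$. Since $\phi$ is bounded on $K$, this approximates $g(s)\phi(u)$ on $K$ by elements of $E$.
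\end{proof}

\begin{proposition}[Building blocks]\label{prop:blocks}
Let $E\subset\cC(\cX,k)$ be invariant and $(v,m,T)\in\Lambda(E)$. Then $E$ contains
\[
 x\longmapsto Q(x_v)\prod_{q\in T}\ind_{U_q}(x_q)
\]
for every polynomial $Q$ of degree at most $m$ and all balls $U_q\subset\Q_q^{d_q}$.
\end{proposition}

\begin{proof}
Choose $g\in E$ and $x^0,h\in\cX$ with $D_h^{v,m,T}g(x^0)\ne0$. The space
\[
 E_1=\{f\in\cC(\A,k):\ f(\langle a,\cdot\rangle+b)\in E\text{ for all }a\in\cX,\ b\in\A\}
\]
is invariant. It contains $f(t)=g(x^0+e_{T\cup\{v\}}\,t\,h)$, because $x\mapsto x^0+e_{T\cup\{v\}}(\langle a,x\rangle+b)h$ is affine. This $f$ depends only on the components in $T\cup\{v\}$.

Apply Proposition~\ref{prop:other} successively at each $q\in T$, with the function $\ind_{\Z_q}$. We find that $E_1$ contains
\[
 \tau(t_v)\prod_{q\in T}\ind_{\Z_q}(t_q),\qquad\text{where}\quad
 \tau(s)=\Big(\prod_{q\in T}\Delta_{e_qh}\,g\Big)(x^0+s\,e_vh).
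\]
Here $\Delta_1^m\tau(0)=D_h^{v,m,T}g(x^0)\neq0$. Using affine maps that act on $t_v$ alone, Proposition~\ref{prop:own} lets us replace $\tau(t_v)$ by $t_v^j$ for any $j\le m$. By the definition of $E_1$,
\[
 (a_v\cdot x_v)^j\prod_{q\in T}\ind_{\Z_q}(a_q\cdot x_q+b_q)\in E
\]
for all choices of $a_v$, $a_q$ and $b_q$, and these choices are independent. In characteristic zero, the $j$-th powers of linear forms span the homogeneous polynomials of degree $j$. Lemma~\ref{lem:ridge} produces each $\ind_{U_q}$ on any given compact set. The claim follows by expanding the product, since $E$ is closed.
\end{proof}

\begin{proposition}[Expansion of the target]\label{prop:target}
Let $E\subset\cC(\cX,k)$ be invariant. Every $f\in\cC(\cX,k)$ with $\Lambda(f)\subset\Lambda(E)$ belongs to $E$.
\end{proposition}

\begin{proof}
Let $S$ run through an increasing sequence of finite sets whose union is $P\setminus\{v\}$. By \eqref{eq:nbhd}, $x-e_{S\cup\{v,\infty\}}x\to0$ uniformly on compact sets. If $v\ne\infty$, then $f$ does not depend on $x_\infty$. In all cases, uniform continuity gives $f(e_{S\cup\{v\}}x)\to f(x)$ uniformly on compact sets.

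We use the anchored decomposition \citep[see][]{kuo}. For finite $T\subset P\setminus\{v\}$, put
\[
 f_T(x)=\sum_{R\subset T}(-1)^{|T\setminus R|}f(e_{R\cup\{v\}}x)=\Big(\prod_{q\in T}\Delta_{e_qx}\,f\Big)(e_vx).
\]
Inclusion--exclusion gives $f(e_{S\cup\{v\}}x)=\sum_{T\subset S}f_T(x)$, so it is enough to prove $f_T\in E$.

The function $f_T$ depends only on $x_v$ and $x_T=(x_q)_{q\in T}$. As in \citet{guigon}, we freeze $x_T$ on small products of balls $U$. By uniform continuity, $f_T$ is a limit of finite sums $\sum_U\ind_U(x_T)f_T(x_v,c_U)$ with $c_U\in U$. It remains to show that $\ind_U(x_T)\psi(x_v)\in E$, where $\psi=f_T(\cdot,c)$ for a fixed $c$.

If $(v,m,T)\in\Lambda(E)$ for every $m$, this follows from Proposition~\ref{prop:blocks} and the density of polynomials. Otherwise let $m$ be minimal with $(v,m,T)\notin\Lambda(E)$. Then $(v,m,T)\notin\Lambda(f)$. For $\xi,\eta\in k^{d_v}$, take $h$ with $h_v=\eta$ and $h_T=c$. We get
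\[
 \Delta_\eta^m\psi(\xi)=D_h^{v,m,T}f(\xi)=0 .
\]
By Lemma~\ref{lem:frechet}, $\psi$ is a polynomial of degree $<m$. If $m=0$, then $\psi=0$. If $m\ge1$, Proposition~\ref{prop:blocks} applies to $(v,m-1,T)$.
\end{proof}

It remains to assemble the places.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The quantity $D_h^{v,m,T}F_v(x)$ is a finite linear combination of values of $F_v$. If it vanishes for all elements of $\cN$, it vanishes on $\overline\cN$. This proves one inclusion.

Conversely, let $\Lambda(F)\subset\Lambda(\cN)$. For each place $v$, set
\[
 \mathcal G_v=\{g\in\cC(\cX,\Q_v):\ (x\mapsto g(x)y)\in\cN\text{ for all }y\in\Q_v^{n_v}\subset\cY\}.
\]
This is a linear space, stable under affine precomposition. It contains each coordinate of $G_v$ for every $G\in\cN$, by composition with a linear map of rank one at $v$ and zero elsewhere. Its closure is therefore invariant, and its profile contains all the triples of $\Lambda(\cN)$ that start with $v$. By Proposition~\ref{prop:target}, this closure contains the coordinates of $F_v$.

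Fix a compact set $K$ and a neighbourhood $O_{S,\varepsilon}$. Since $F(K)$ is compact, we may enlarge $S$ so that $F_p(K)\subset\Z_p^{n_p}$ for $p\notin S$. For each $v\in S$, we have just found an element of $\cN$ that is supported at $v$ and is within $\varepsilon$ of $F_v$ on $K$. Their sum $G$ satisfies $(F-G)(K)\subset O_{S,\varepsilon}$.

(ii) Injectivity follows from (i). Given a lower set $\Lambda$, consider $\{F:\Lambda(F)\subset\Lambda\}$. This set is closed. It is an architecture because, if $L'$ is the linear part of $\alpha$,
\[
 D_h^{v,m,T}(L\circ F\circ\alpha)_v=L_v\circ\big(D_{L'h}^{v,m,T}F_v\big)\circ\alpha .
\]
For $0\ne y\in\Q_v^{n_v}$, the map $x\mapsto x_{v,1}^m\prod_{q\in T}\ind_{\Z_q}(x_{q,1})\,y$ has profile $\{(v,m',T'):m'\le m,\ T'\subset T\}$. So this architecture has profile exactly $\Lambda$. In particular $\cC(\cX,\cY)$ has profile $\Omega$, and the density criterion follows from (i).

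(iii) For a single neuron,
\[
 D_h^{v,m,T}\big[\sigma_v(\langle a,\cdot\rangle+b)\big]=\big(D_{\langle a,h\rangle}^{v,m,T}\sigma_v\big)(\langle a,\cdot\rangle+b).
\]
Hence $\Lambda(\cN_\sigma)\subset\Lambda(\sigma)$. For the reverse inclusion, take $a_v=(1,0,\dots,0)$ at every place, so that $\langle a,\cdot\rangle$ maps onto $\A$, and take an output weight with $w_v\ne0$.
\end{proof}

\begin{corollary}[Arbitrary compact domains]\label{cor:compact}
Let $\cN$ be a dense architecture, $K\subset\cX$ compact, and $F\in\cC(K,\cY)$. Then $F$ is a uniform limit on $K$ of elements of $\cN$ if and only if each $F_p(x)$ depends only on $x_\fin$. This holds for every $F$ when the fibres of $x\mapsto x_\fin$ on $K$ are connected.
\end{corollary}

\begin{proof}
The elements of $\cN$ have this property, and it passes to limits. Conversely, only finitely many components of $F$ need to be approximated, as in the proof above. The component $F_\infty$ extends to $\cX$ by Tietze's theorem. The projection of $K$ onto its image $K_\fin$ is a quotient map, so $F_p$ is a continuous function on the compact set $K_\fin$. By uniform continuity, it is uniformly close to a function of $x_\fin$ that is constant on the cosets of an open subgroup. Such a function extends continuously to $\cX$. We conclude by density of $\cN$. The last assertion holds because $\Q_p^{n_p}$ is totally disconnected.
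\end{proof}

\section{Architecture}

\subsection{An adelic ReLU layer}\label{sec:relu}

The criterion is easy to check for products. Define the \emph{adelic ReLU} $\rho\colon\A\to\A$ by
\[
 \rho(t)=\ind_{\Zh}(t_\fin)\,\big(\max(t_\infty,0),\ t_\fin\big).
\]
It restricts to the usual ReLU on $\R$, and to the activation of \citet{kisspal} on each $\Q_p$.

\begin{mdframed}
\begin{corollary}\label{cor:explicit}
\leavevmode
\begin{enumerate}
\item Let $P$ be arbitrary. Let $\tau_\infty\in\cC(\R,\R)$ be non-polynomial, and let each $\tau_p\in\cC(\Q_p,\Z_p)$ be non-zero and vanish outside $\Z_p$. Then $\sigma(t)=\ind_{\Zh}(t_\fin)\,(\tau_v(t_v))_v$ is universal. In particular $\rho$ is universal.
\item Let $P$ be finite and $\sigma_v(t)=\tau_v(t_v)\prod_{q\in P\setminus\{v\}}\gamma_{v,q}(t_q)$, with continuous $\Q_v$-valued factors. Then $\sigma$ is universal if and only if no $\tau_v$ is a polynomial and no $\gamma_{v,q}$ is constant.
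\end{enumerate}
\end{corollary}
\end{mdframed}

\begin{proof}
(ii) Since profiles are lower sets, it suffices to test $T=P\setminus\{v\}$. In that case $D_h^{v,m,T}\sigma_v=\Delta_{h_v}^m\tau_v\cdot\prod_{q\in T}\Delta_{h_q}\gamma_{v,q}$, and the factors involve different variables. Apply Theorem~\ref{thm:main}(iii) and Lemma~\ref{lem:frechet}.

(i) The map $\sigma$ is continuous on the open and closed set $\R\times\Zh$ and vanishes outside it. We have $\sigma_v(t)=\tau_v(t_v)\prod_{q\in P\setminus\{v\}}\ind_{\Z_q}(t_q)$. Taking $h_q=1/q$ for $q\in T$ gives $D_h^{v,m,T}\sigma_v(s\,e_v)=(-1)^{|T|}\Delta_{h_v}^m\tau_v(s)$. No $\tau_v$ is a polynomial, so this is non-zero for some $h_v$ and $s$.
\end{proof}

\begin{remark}[Recovering the routed theorem]\label{rem:gated}
Let $K=K_\R\times\prod_{p\in P}\Z_p^{d_p}$ with $K_\R$ compact and connected, and $P$ arbitrary. By Corollaries~\ref{cor:compact} and~\ref{cor:explicit}, $\cN_\rho$ is dense in $\cC(K,\cY)$. The $v$-component of a neuron is a continuous function of $x_v$ times $\prod_{q\in P\setminus\{v\}}\ind_{\Z_q}(a_q\cdot x_q+b_q)$. On $K$, almost all of these factors equal $1$, and the others are constant on small balls. So the $v$-component of any element of $\cN_\rho$ has the form \eqref{eq:gated} with continuous $f_U$. Replacing each $f_U$ by a nearby element of $\cF_v$ proves Theorem~\ref{thm:gated}, now for any set of primes. Zero dimensions, which \citet{guigon} allow, are covered by adding a dummy coordinate.
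\end{remark}

\subsection{Analysis}\label{sec:analysis}

We now compare the two kinds of layer quantitatively. A \emph{routed character layer} is a map \eqref{eq:gated} with $v=p$, whose experts are networks $\sum_{j=1}^{J_U}w_j\chi(a_j\cdot x_p+b_j)$ of \citet{mihara}. This is the $p$-adic branch of the explicit layer of \citet{guigon}. Its \emph{width} is $\sum_UJ_U$.

\begin{proposition}[Exact width]\label{prop:width}
Let $P$ be finite, $p\in P$ and $m\ge1$. For $q\in P$, let $r_q$ be the least integer with $q^{r_q}>p^{m-1}$, and put $N=\prod_{q\in P}q^{r_qd_q}$. Consider the approximation, with uniform error at most $p^{-m}$, of the functions $\prod_{q\in P}\Z_q^{d_q}\to\Z_p$ that are $1$-Lipschitz for the max metric.
\begin{enumerate}
\item The least width of a routed character layer that suffices for all of them is exactly $N$.
\item A $\rho$-perceptron with $2N$ neurons suffices. Its hidden layer can be chosen independently of the target, and can thus be shared by any number of outputs.
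\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:width}. In the worst case the perceptron therefore loses at most a factor $2$. In two other respects it gains.

\begin{itemize}
\item \emph{Congruences in many variables.} On $\Z_q^d$, the indicator of $z_1+\dots+z_d\equiv0\pmod{q^r}$ is the real component of a single $\rho$-neuron. A map of the form \eqref{eq:gated} with error below $1/2$ needs at least $q^{r(d-1)}$ experts. Indeed, the target must be constant on each ball, so each of the $q^{r(d-1)}$ residue classes of solutions needs a ball of its own.
\item \emph{Gates that are not step functions.} For finite $P$, Corollary~\ref{cor:explicit}(ii) allows the real component $\sigma_\infty(t)=\exp\big(-t_\infty^2-\sum_{q\in P}|t_q|_q^2\big)$. The real output is then a smooth function of the real weights and of $q$-adic norms of affine forms.
\end{itemize}

\subsection{Rational weights}\label{sec:rational}

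In \eqref{eq:perceptron} each weight has an independent component at every place. We now ask whether one rational number can serve all places at once. Take $\cX=\A^d$ and $\cY=\A^n$, and let $\cN_\sigma(\Q)$ consist of the perceptrons with $a_j\in\Q^d$, $b_j\in\Q$ and $w_j\in\Q^n$.

A perceptron depends continuously on its weights. If $P$ omits a prime, strong approximation therefore shows that $\cN_\sigma(\Q)$ and $\cN_\sigma$ have the same closure. On the full adele ring this is false. The activation $\ind_{\Zh}(t_\fin)(\sin\pi t_\infty,1)$ is universal by Corollary~\ref{cor:explicit}(i), but its real component vanishes on $\Q$. Every rational network built from it has real output $0$ at the origin. A saturating activation avoids this obstruction.

\begin{theorem}[Rational weights on the full adele ring]\label{thm:rational}
Let $P$ be the set of all primes and let $\sigma$ be universal. Suppose that $\sigma_\infty(s,z)\to\gamma_\pm(z)$ as $s\to\pm\infty$, uniformly for $z$ in compact subsets of $\Af$. Put $\gamma=\gamma_+-\gamma_-$, and suppose that for every finite $T\subset P$ there is $h$ with $\prod_{q\in T}\Delta_{e_qh}\gamma\not\equiv0$. Then $\cN_\sigma(\Q)$ is dense in $\cC(\A^d,\A^n)$. The class $\cN_\rho(\Q)$ is dense as well.
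\end{theorem}

The hypotheses hold in Corollary~\ref{cor:explicit}(i) whenever $\tau_\infty$ is sigmoidal, with $\gamma=\ind_{\Zh}$. The proof uses the familiar device of steepening a sigmoid into a step. Its role here is that a steep sigmoid sees only the direction of its real weights, and a rational vector can have almost any real direction while satisfying prescribed congruences.

\begin{proof}
Treating the output coordinates separately, we may assume $n=1$. Let $H$ be the closure of $\cN_\sigma(\Q)$. It is a $\Q$-vector space. Write its elements as pairs $(G_\infty,G_\fin)$.

\emph{Step 1: rational forms.} Let $\beta\in\A^{d+1}$ and $i\ge1$. The set $\Q^{d+1}\cap(\beta_\fin+i!\,\Zh^{d+1})$ is a coset of $i!\,\Z^{d+1}$. It therefore contains a point within $i!$ of $R_i\beta_\infty$ in the real max norm, where $R_i=i\cdot i!$. Apply this to the coefficients of an affine form $\ell\colon\A^d\to\A$. We obtain forms $\ell^{(i)}$ with rational coefficients such that, uniformly on compact sets,
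\begin{equation}\label{eq:forms}
 \ell^{(i)}_\fin\longrightarrow\ell_\fin,\qquad \ell^{(i)}_\infty/R_i\longrightarrow\ell_\infty .
\end{equation}

\emph{Step 2: isolating the real place.} Let $\kappa(s)=\min(1,\max(s,0))$. We claim that $\big(\kappa(\ell_\infty)\gamma(\ell_\fin),\,0\big)\in H$ for every affine form $\ell$.

Fix $J\ge1$. Let $\ell_0,\dots,\ell_J$ be the affine forms with finite part $\ell_\fin$ whose real parts are the constant $-1$ for $\ell_0$, and $\ell_\infty-j/J$ for $\ell_j$ with $j\ge1$. Put
\[
 G^{(i)}=\frac1J\sum_{j=1}^J\Big(\sigma\circ\ell_j^{(i)}-\sigma\circ\ell_0^{(i)}\Big)\in\cN_\sigma(\Q).
\]
Fix a compact set $K$. The finite part of $\sigma$ depends only on the finite part of its argument. By \eqref{eq:forms}, $G^{(i)}_\fin\to0$ uniformly on $K$ as $i\to\infty$.

For the real part, let $Z=\ell_\fin(K)+\Zh$ and $B=\sup_{\R\times Z}|\sigma_\infty|$. This number is finite and independent of $J$. For large $i$, the finite parts of all the $\ell_j^{(i)}$ map $K$ into $Z$. On the set of $x\in K$ with $|\ell_\infty(x)-j/J|\ge1/(2J)$, the real part of the $j$-th summand converges uniformly to
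\[
 \gamma(\ell_\fin(x))\,\ind\{\ell_\infty(x)>j/J\},
\]
by \eqref{eq:forms} and the hypothesis on $\sigma_\infty$. Each $x$ lies outside this set for at most one $j$, and for that $j$ the discrepancy is at most $4B$. Moreover $J^{-1}\#\{1\le j\le J:j/J<s\}$ is within $1/J$ of $\kappa(s)$, and $|\gamma|\le2B$ on $Z$. Hence
\[
 \limsup_{i\to\infty}\ \sup_K\big|G^{(i)}_\infty-\kappa(\ell_\infty)\gamma(\ell_\fin)\big|\le 6B/J .
\]
Choosing first $J$ and then $i$ large proves the claim.

\emph{Step 3: conclusion.} Real multiples of the functions in Step~2 are limits of rational multiples. So $H$ contains all perceptrons with activation $\tilde\sigma(t)=(\kappa(t_\infty)\gamma(t_\fin),0)$. Since $\kappa$ is not a polynomial, the hypothesis on $\gamma$ shows that $\Lambda(\tilde\sigma)$ contains every triple $(\infty,m,T)$. By Theorem~\ref{thm:main}, $H$ contains $(f,0)$ for every $f\in\cC(\A^d,\R)$.

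Subtracting real parts, we find that $H$ contains $(0,w\,\sigma_\fin(\ell_\fin))$ for all rational $w$ and $\ell$. Since $\Q$ is dense in $\Af$, the same holds for all adelic $w$ and $\ell$. Thus $H\supset\cN_\sigma$, and $\cN_\sigma$ is dense.

Finally, $\rho(t+1)-\rho(t)=\ind_{\Zh}(t_\fin)\,(\kappa(t_\infty+1),1)$ satisfies the hypotheses, by Corollary~\ref{cor:explicit}(i). Its rational networks belong to $\cN_\rho(\Q)$.
\end{proof}

\subsection{Integral weights}\label{sec:integral}

\citet{mihara} keeps the inner weights in $\Z_p$, so that the activation is only evaluated on $\Z_p$. The same tools characterise universality under this restriction.

\begin{proposition}\label{prop:integral}
Let $\tau\in\cC(\Z_p,\Q_p)$ and $d\ge1$. The functions $\tau(a\cdot z+b)$, with $a\in\Z_p^d$ and $b\in\Z_p$, span a dense subspace of $\cC(\Z_p^d,\Q_p)$ if and only if $\tau$ is not locally polynomial.
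\end{proposition}

\begin{proof}
Suppose that $\tau$ is locally polynomial. By compactness there are $r$ and $m$ such that $\tau$ is a polynomial of degree at most $m$ on each coset of $p^r\Z_p$. Every neuron is then a polynomial of degree at most $m$ on each coset of $p^r\Z_p^d$. The span is finite-dimensional, hence not dense.

Conversely, let $W\subset\cC(\Z_p,\Q_p)$ be the span for $d=1$. If $W$ is dense, then \eqref{eq:ridge} shows that the span in dimension $d$ approximates all ball indicators, so it is dense too. Otherwise $W$ is finite-dimensional by Lemma~\ref{lem:dichotomy}. As in Proposition~\ref{prop:own}, dilation by $1+p$ conjugates $\theta_1$ to $\theta_{1+p}=\theta_1^{1+p}$. The eigenvalues of $\theta_1$ in an algebraic closure thus form a finite set of non-zero numbers that is stable under $\lambda\mapsto\lambda^{1+p}$. They are roots of unity, so $\Delta_N^{\dim W}\tau=0$ for some integer $N\ge1$. Then $\tau$ is a polynomial on each progression $c+N\Z$ and, by continuity, on its closure $c+N\Z_p$. These open sets cover $\Z_p$.
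\end{proof}

An injective character has infinitely many distinct dilates, which are linearly independent, so it is not locally polynomial. This recovers the theorem of \citet{mihara}.

\section{Discussion and Perspectives}

\paragraph{Scope of the results.}
Theorem~\ref{thm:main} settles the density question for continuous architectures with unrestricted width. It gives no rate for a general activation. Proposition~\ref{prop:width} is quantitative, but concerns only $p$-adic outputs. Theorem~\ref{thm:rational} gives a sufficient condition, and we do not know a characterisation of the activations that are universal with rational weights on the full adele ring.

\paragraph{Consequences for optimisation.}
\citet{guigon} observe that step-function gates keep their real branch outside the continuous optimisation framework of \citet{salazar}, and that smooth functions of $p$-adic norms would be compatible with it. Corollary~\ref{cor:explicit} shows that such smooth gates lose no expressive power. Their other difficulty, the gating of one prime by another, cannot be designed away: by Theorem~\ref{thm:main}, every $p$-adic output of a universal architecture must be able to depend jointly on any finite set of other primes. We make no claim about training.

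\paragraph{Other global fields.}
Proposition~\ref{prop:own} rests on Lemma~\ref{lem:dichotomy}, whose proof uses that $\Z_p$ has a single topological generator. Extending the theorem to the adeles of a number field would need a replacement for this step.

\appendix

\section{Analytic preliminaries}\label{app:lemmas}

Lemma~\ref{lem:frechet} is due to Fr\'echet over $\R$; see \citet{almira} for $p$-adic results of this type. Lemma~\ref{lem:dichotomy} is dual to the fact that non-zero ideals of $\Z_p[[X]]\otimes\Q_p$ have finite codimension, under the duality described by \citet{st}. We give direct proofs.

\begin{proof}[Proof of Lemma~\ref{lem:frechet}]
Each difference lowers the degree of a polynomial, which gives one direction. For the other, assume $m\ge1$ and first take $d=1$. On each progression $\frac1{n!}\Z$, the function $\psi$ agrees with a polynomial of degree $<m$. These polynomials agree on $\Z$, so they coincide. Since $\Q$ is dense in $k$, $\psi$ is that polynomial.

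For general $d$, the restriction of $\psi$ to every line is thus a polynomial of degree $<m$. Lagrange interpolation in each variable shows that $\psi$ is a polynomial. If $\psi\ne0$, restrict it to a line through $0$ on which its top homogeneous part does not vanish. This shows that its degree is $<m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
If $z\in q^r\Z_q^d$, every term equals $q^r-q^{r-1}$. Otherwise $a\mapsto a\cdot z$ is a non-zero homomorphism $(\Z/q^r)^d\to\Z/q^r$. Its fibres have equal size, and its image contains the subgroup $q^{r-1}\Z/q^r\Z$. The function $c_r$ sums to zero on each coset of this subgroup, so the total is zero.

For the last assertion, rescale so that the compact set lies in $\Z_q^d$ and the ball is $c+q^r\Z_q^d$ with $c\in\Z_q^d$ and $r\ge1$. Apply \eqref{eq:ridge} to $z-c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
For a subspace $W$, let $W^\circ$ be its set of $\Z_p$-valued elements, and let $\widetilde W\subset\cC(\Z_p,\mathbb F_p)$ be the reduction of $W^\circ$ modulo $p$. If $W_1\subset W_2$ have the same reduction, then $W_2^\circ=W_1^\circ+pW_2^\circ$. Iterating this identity shows that $W_1$ is dense in $W_2$.

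By Mahler's theorem, the functions $\binom sn$ reduce to a basis of $\cC(\Z_p,\mathbb F_p)$, and $\Delta_1\binom sn=\binom s{n-1}$. Let $W$ be stable under translation by $1$. If $\widetilde W$ contains an element whose last non-zero coefficient has index $n$, its iterated differences show that $\widetilde W$ contains $\binom s0,\dots,\binom sn$. Hence $\widetilde W$ is either all of $\cC(\Z_p,\mathbb F_p)$ or finite-dimensional. In the first case $W$ is dense. In the second, lifts of a basis of $\widetilde W$ span a finite-dimensional subspace that is dense in $W$. It is closed, so it equals $W$.
\end{proof}

\section{The \texorpdfstring{$\R\times\Q_p$}{R x Qp} case}\label{app:example}

Take $P=\{p\}$ and all dimensions equal to $1$. A continuous map has the form $(x,z)\mapsto(F_\infty(x,z),F_p(z))$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:frechet}, closed architectures correspond to triples $m_0,m_1,m_2\in\N\cup\{\infty\}$ with $m_1\le m_0$. The architecture is defined by the three conditions below, where the value $\infty$ imposes no condition.

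\begin{center}
\begin{tabular}{ll}
\toprule
missing triple & condition on $F$\\
\midrule
$(\infty,m_0,\emptyset)$ & every $F_\infty(\cdot,z)$ is a polynomial of degree $<m_0$\\
$(\infty,m_1,\{p\})$ & every $F_\infty(\cdot,z)-F_\infty(\cdot,0)$ is a polynomial of degree $<m_1$\\
$(p,m_2,\emptyset)$ & $F_p$ is a polynomial of degree $<m_2$\\
\bottomrule
\end{tabular}
\end{center}

An activation is therefore universal exactly when $\sigma_p$ is not a polynomial and the functions $\sigma_\infty(\cdot,z)-\sigma_\infty(\cdot,0)$ are not all polynomials of uniformly bounded degree.

\section{Width for Lipschitz targets}\label{app:width}

We prove Proposition~\ref{prop:width}. Write a point as $(z,\hat z)$, with $z\in\Z_p^d$, $d=d_p$, and $\hat z$ the components at the other primes. Note that $r_p=m$. Call \emph{cells} the $N$ cosets of $\prod_qq^{r_q}\Z_q^{d_q}$. Two points of one cell are at distance $<p^{1-m}$, so a $1$-Lipschitz $\Z_p$-valued function varies by at most $p^{-m}$ on each cell. Points of different cells are at distance at least $p^{1-m}$.

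\paragraph{Upper bound in (i).}
Freeze $\hat z$ on each of the $N/p^{md}$ projections of cells. It suffices to approximate a $1$-Lipschitz $g\colon\Z_p^d\to\Z_p$ using $p^{md}$ neurons. Expanding in digits, write $g\equiv\sum_{j=1}^mp^{j-1}g_j\pmod{p^m}$, where $g_j$ is integer-valued and $p^j$-periodic in each variable.

Since $(X-1)^{p^j}\equiv X^{p^j}-1\pmod p$, the operator $\partial_l^{p^j}$ sends such a function to $p$ times another such function. As $p^{m-j}\ge m-j+1$, we obtain $\partial_l^{p^m}g\equiv0\pmod{p^m}$ for each $l$. By Mahler's theorem, $g$ is within $p^{-m}$ of a polynomial $Q$ of degree $<p^m$ in each variable.

Near $0$ we have $\chi(s)=\exp(\lambda s)$, with $\lambda\ne0$ by injectivity. So $(\chi(\eta s)-1)/(\lambda\eta)\to s$ uniformly on $\Z_p$ as $\eta\to0$. Substitute this expression for each variable of $Q$. The result converges uniformly to $Q$, and is a linear combination of the $p^{md}$ neurons $\chi(\eta\,\nu\cdot z)$ with $\nu\in\{0,\dots,p^m-1\}^d$. The ultrametric inequality concludes.

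\paragraph{Lower bound in (i).}
Let $\epsilon(\hat z)\in\{0,1\}$ be the parity of the number of primes $q\ne p$ for which the digit of $q^{r_q-1}$ in the first coordinate of $\hat z_q$ is zero. With $\mathbf e=(1,0,\dots,0)$, set
\[
 f(z,\hat z)=p^{m-1}\,\ind\{z\equiv\epsilon(\hat z)\,\mathbf e\bmod p^m\}.
\]
This function is constant on cells and takes the values $0$ and $p^{m-1}$, so it is $1$-Lipschitz. Let $G$ be a routed character layer within $p^{-m}$ of $f$.

If a part $U$ of the partition had radius greater than $q^{-r_q}$ at some $q$, then $\epsilon$ would take both values on $U$. So $f(0,\cdot)$ would take both its values on $U$, where $G(0,\cdot)$ is constant. This is impossible, so there are at least $N/p^{md}$ parts.

Fix a part $U$ and $\hat z\in U$, and consider the matrix
\[
 \Big(p^{1-m}\,G\big(u-u'+\epsilon(\hat z)\mathbf e,\ \hat z\big)\Big)_{u,u'\in\{0,\dots,p^m-1\}^d}.
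\]
It is congruent to the identity modulo $p$, so it has rank $p^{md}$. Because $\chi$ is a character, each neuron contributes a matrix of rank at most one. This classical rank bound for exponential sums gives $J_U\ge p^{md}$. The width is therefore at least $N$.

\paragraph{Proof of (ii).}
Multiply the identities \eqref{eq:ridge} over $q\in P$. The indicator of each cell is then a rational combination of functions $\ind_{\Zh}(\ell_\fin)$, where $\ell$ is an affine form and each of these functions is constant on cells. Extract from them a basis of the $N$-dimensional space of $\Q$-valued functions on the set of cells. It remains a basis over $\Q_p$. Each basis function equals $\rho_p(\ell+1)-\rho_p(\ell)$. So $2N$ fixed neurons represent every $\Q_p$-valued function that is constant on cells, and each target is within $p^{-m}$ of such a function. \qed

\section{Index of notation}\label{app:index}

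\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$P$, $v$ & a set of primes; a place in $P\cup\{\infty\}$\\
$\A$, $\Af$, $\Zh$ & adeles over $P$; their finite part; $\prod_{p\in P}\Z_p$\\
$\cX$, $\cY$ & input and output spaces\\
$e_S$, $e_v$ & idempotents supported on $S$ and on $v$\\
$\Delta_h$, $D_h^{v,m,T}$ & difference with step $h$; mixed difference\\
$\Omega$, $\Lambda(F)$ & the set of triples $(v,m,T)$; the profile of $F$\\
$\cN_\sigma$, $\cN_\sigma(\Q)$ & perceptrons with adelic weights; with rational weights\\
$\rho$, $c_r$ & adelic ReLU; Ramanujan sum of modulus $q^r$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
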